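# On the worst-case looseness of low-degree polynomial decomposition functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tahir proved that every polynomial has a polynomial mixed monotone decomposition function. This paper bounds how tight such functions can be, as measured by the factor by which they overestimate the range of a polynomial on $[-1,1]^n$. There are cubics for which every polynomial decomposition function of degree at most $N$ loses a factor of at least $n^{1/4}/(8N^3)$. For every $\delta>0$, there are explicit polynomials of degree at most $d(\delta)$ for which the loss is at least $n^{1-\delta}/(CN^C)$, where $C=C(\delta)$. This nearly matches the factor $O(n)$ that Jacobian bounds give at any fixed degree. The dependence of $d$ on $\delta$ is necessary: every polynomial of fixed degree $d$ has a global polynomial decomposition function, of degree independent of $n$, that loses a factor $O(n^{1-2^{-d-1}})$.

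## 1 Introduction

A mixed monotone decomposition function encloses the range of a map over a box using two evaluations. This makes it an inexpensive tool for over-approximating reachable sets and for designing interval observers [1, 2]. Its value in both applications depends on the width of the enclosure.

Tight decomposition functions exist in great generality, but they are defined through optimization problems [3, 4]. Evaluable ones are usually built from bounds on the Jacobian [2, 5]. Tahir [6] showed that every polynomial has a global decomposition function that is itself a polynomial. He gave a univariate example in which it is much tighter than the one built from Jacobian bounds, and he proposed tightness and the multivariate case as subjects for further work. One may therefore hope that a polynomial of fixed degree always has a nearly tight polynomial decomposition function of moderate degree.

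The closest earlier result concerns a single construction. Boland et al. [7] showed that the McCormick relaxation of a bilinear function of $n$ variables loses a factor of order $\sqrt n$ in the worst case. Related work in other areas includes limits on approximating the cross-polytope by low-degree polynomials [8], and bounded cubic forms that violate extensions of Grothendieck's inequality [9, 10]. None of these works bounds the tightness of all polynomial decomposition functions of a given degree.

It is shown here that the hope fails from degree three on, and that at large fixed degrees the exponent of $n$ given by Jacobian bounds is nearly optimal. Let $N$ bound the degree of the decomposition function, and let the loss be the ratio of the enclosure width to the true range on $[-1,1]^n$.

- Some cubic forces a loss of at least $n^{1/4}/(8N^3)$ (Theorem 1). A bounded loss therefore requires $N=\Omega(n^{1/12})$.
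- For each $\delta>0$, some polynomial of degree at most $d(\delta)$ forces a loss of at least $n^{1-\delta-o(1)}$ whenever $N=n^{o(1)}$ (Theorem 2). Jacobian bounds lose only $O(n)$.
- For each fixed degree $d$, a loss of $O(n^{1-2^{-d-1}})$ is attained by a global decomposition function of bounded degree (Theorem 3).

The lower bounds assume monotonicity only on the cube, so they cover both local and global decomposition functions. They do not assume a Gram matrix certificate or any other structure.

## 2 Preliminaries

### 2.1 Notation

Let $[n]=\{1,\dots,n\}$ and $\mathcal X_n=[-1,1]^n$, and let $\mathbf 1$ be the all-ones vector. For a polynomial $f$ in $n$ variables,
$$\|f\|=\max_{\mathcal X_n}|f|,\qquad \operatorname{osc}f=\max_{\mathcal X_n}f-\min_{\mathcal X_n}f .$$
Degree means total degree. The Euclidean norm of a vector, matrix or array is $|\cdot|_2$, and the maximum norm is $|\cdot|_\infty$.

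If $s$ is a power of two, there is a Hadamard matrix $H\in\{\pm1\}^{s\times s}$, which satisfies $HH^\top=sI$. Then
$$|Hv/s|_2\le 1\ \text{ for } v\in\mathcal X_s,\qquad Hv/s=e_j\ \text{ if $v$ is row $j$ of $H$.}\tag{1}$$

### 2.2 Polynomial inequalities

The following inequalities are classical [11, 12].

**Lemma 1.** *Let $\varphi$ be a real univariate polynomial of degree at most $N$, with $|\varphi|\le M$ on $[-1,1]$.*

*(a) (V. Markov) $|\varphi^{(k)}(0)|\le N^kM$ for all $k\ge0$. Hence $|\varphi(t)|\le e^N|t|^NM$ for $|t|\ge1$.*

*(b) (A. Markov) $|\varphi'|\le N^2M$ on $[-1,1]$.*

*(c) (Bernstein–Szegő) $\varphi'(0)^2+N^2\varphi(0)^2\le N^2M^2$.*

Shifting and rescaling (b) and (c) gives, for any $\varphi$ of degree at most $N$,
$$0\le\varphi\le M\text{ on }[0,1]\ \Longrightarrow\ |\varphi'(0)|\le N^2M,\tag{2}$$
$$0\le\varphi\le M\text{ on }[-1,1]\ \Longrightarrow\ \varphi'(0)^2\le N^2M\varphi(0).\tag{3}$$

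## 3 Background on Mixed Monotonicity

**Definition 1** (cf. [5, 6]). A function $g:\mathcal X\times\mathcal X\to\mathbb R$ is *admissible on $\mathcal X$* if it is nondecreasing in its first argument and nonincreasing in its second, in the element-wise order. Its *diagonal* is $g^\Delta(x)=g(x,x)$. An admissible $g$ with $g^\Delta=p$ is a *decomposition function for $p$ on $\mathcal X$*.

### 3.1 Measuring tightness

If $g$ is admissible on $\mathcal X_n$, all its values on $\mathcal X_n\times\mathcal X_n$ lie in $[g(-\mathbf 1,\mathbf 1),g(\mathbf 1,-\mathbf 1)]$. This interval is the enclosure that $g$ provides for the range of its diagonal. Its width is
$$W(g)=g(\mathbf 1,-\mathbf 1)-g(-\mathbf 1,\mathbf 1).$$

**Definition 2.** For a nonconstant polynomial $p$ and $N\ge1$, the *loss* $\kappa_N(p)$ is the infimum of $W(g)/\operatorname{osc}p$ over all polynomial decomposition functions $g$ for $p$ on $\mathcal X_n$ of degree at most $N$. If there are none, then $\kappa_N(p)=\infty$.

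The loss is at least $1$ and is nonincreasing in $N$. Adding variables on which $p$ does not depend cannot decrease it, since they can be set to zero in both arguments of $g$.

Jacobian bounds give the following benchmark (cf. [5, Theorem 2]).

**Proposition 1.** *If $p$ has degree $d\geq 1$, then $\kappa_d(p)\le 1+2d^2n$.*

*Proof.* Take $g(x,y)=p(x)+\sum_i\|\partial_ip\|(x_i-y_i)$. Then $W(g)\le\operatorname{osc}p+4\sum_i\|\partial_ip\|$, and Lemma 1(b) gives $\|\partial_ip\|\le \frac12d^2\operatorname{osc}p$. ∎

### 3.2 Slopes along the diagonal

Both lower bounds use the fact that a narrow enclosure limits the sum of the slopes of $g$.

**Lemma 2.** *Let $g$ be a polynomial of degree at most $N$ that is admissible on $\mathcal X_n$, and let*
$$S_i(x)=\frac{\partial g}{\partial x_i}(x,x)-\frac{\partial g}{\partial y_i}(x,x).$$
*Then $S_i\ge|\partial_ig^\Delta|$ on $\mathcal X_n$. If $x\in\mathcal X_n$ and $x_i=0$ for all $i$ in a set $I$, then*
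$$\sum_{i\in I}S_i(x)\le \tfrac12NW(g).\tag{4}$$
*This sum is also at most $N^2\big(g(\mathbf 1,-\mathbf 1)-g(x,x)\big)$ and at most $N^2\big(g(x,x)-g(-\mathbf 1,\mathbf 1)\big)$.*

*Proof.* The first claim follows from $\partial g/\partial x_i\ge0\ge\partial g/\partial y_i$. Let $\mathbf 1_I$ be the indicator vector of $I$, and put $\varphi(t)=g(x+t\mathbf 1_I,x-t\mathbf 1_I)$. The sum equals $\varphi'(0)$. On $[-1,1]$, $\varphi$ is within $W(g)/2$ of a constant, so Lemma 1(a) gives (4). The last two bounds follow from (2), applied to $\varphi(t)-\varphi(0)$ and to $\varphi(0)-\varphi(-t)$. ∎

## 4 A Lower Bound for Cubic Polynomials

Let $s$ be a power of two and let $H$ be a Hadamard matrix of order $s$. The variables are the $3s^2$ entries of three matrices $a,b,\xi\in[-1,1]^{s\times s}$. Put $u=H\xi/s$. For signs $\sigma_{ijk}\in\{\pm1\}$, define
$$p_\sigma(a,b,\xi)=\sum_{i,j,k\in[s]}\sigma_{ijk}\,a_{ij}\,b_{ik}\,u_{jk}.\tag{5}$$

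For random signs, $\sum_{i,j}|\partial p_\sigma/\partial a_{ij}|$ will turn out to be $O(s^2)$ on the whole cube. The next lemma shows that low-degree polynomial majorants of these terms must have a much larger sum somewhere.

**Lemma 3.** *Fix any signs $\sigma$. Let $S_{ij}(b,\xi)$ be polynomials of degree at most $N-1$ such that, for all $b,\xi\in[-1,1]^{s\times s}$,*
$$S_{ij}\ge\Big|\sum_k\sigma_{ijk}b_{ik}u_{jk}\Big|\quad(i,j\in[s]),\qquad \sum_{i,j}S_{ij}\le B.$$
*Then $B\ge s^{5/2}/(\sqrt2N^2)$.*

*Proof.* For $j\in[s]$, $t\in[-1,1]$ and $I\subseteq[s]$, let $\mathbb E_{j,t,I}$ denote expectation over the following random point. Draw $\zeta\in\{\pm1\}^s$ uniformly and set
$$\xi_{lk}=tH_{jl}\zeta_k,\qquad b_{ik}=\sigma_{ijk}\zeta_k\quad(i\in I).$$
Fill the other rows of $b$ with independent uniform signs. By (1), $u_{jk}=t\zeta_k$ for all $k$.

Define $\varphi_{ij}(t)=\mathbb E_{j,t,\{i\}}S_{ij}$. These are polynomials in $t$ of degree at most $N-1$, and they have three properties.

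1. *$\varphi_{ij}(t)\ge s|t|$ on $[-1,1]$.* Indeed, $\sum_k\sigma_{ijk}b_{ik}u_{jk}=st$ whenever $i\in I$.

2. *$\sum_{i,j}\varphi_{ij}(0)\le B$.* If $t=0$ and $I=\{i\}$, then $\xi=0$ and $b$ is a uniform sign matrix. This distribution does not depend on $(i,j)$.

3. *$\sum_i\varphi_{ij}(t)\le N^2B$ for each $j$ and each $t\in[-1,1]$.* Let $I$ contain each index independently with probability $\lambda$, and put
$$F(\lambda)=\mathbb E_I\sum_{i\in I}\mathbb E_{j,t,I}S_{ij}=\lambda\sum_{i=1}^s\mathbb E_I\,\mathbb E_{j,t,I\cup\{i\}}S_{ij}.$$
The first expression shows that $0\le F\le B$ on $[0,1]$. A monomial of $S_{ij}$ involves at most $N-1$ rows of $b$, and its expectation depends on $I$ only through the membership of those rows. The second expression is therefore a polynomial in $\lambda$ of degree at most $N$, with $F'(0)=\sum_i\varphi_{ij}(t)$. Now apply (2).

Thus $\varphi=\sum_{i,j}\varphi_{ij}$ satisfies $s^3|t|\le\varphi(t)\le sN^2B$ on $[-1,1]$, and $\varphi(0)\le B$. Choose the sign in $\psi(t)=\varphi(t)\pm s^3t$ so that $|\psi'(0)|\ge s^3$. Since $0\le\psi\le2sN^2B$ on $[-1,1]$, (3) gives $s^6\le 2sN^4B^2$. ∎

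**Theorem 1.** *For every $n\ge3$, there is a cubic polynomial $p$ in $n$ variables such that*
$$\kappa_N(p)\ge\frac{n^{1/4}}{8N^3}\qquad\text{for all }N\ge1 .$$

*Proof.* Let $s$ be the largest power of two with $3s^2\le n$, so that $s^2>n/12$. Choose the signs $\sigma_{ijk}$ independently and uniformly.

The polynomial $p_\sigma$ is affine in each variable, so $\|p_\sigma\|$ is attained at one of the $2^{3s^2}$ vertices of the cube. By (1), $|u|_2^2\le s$. At a vertex, the squares of the coefficients of the $\sigma_{ijk}$ in (5) therefore sum to $s|u|_2^2\le s^2$. Hoeffding's inequality and a union bound give
$$\Pr\big[\|p_\sigma\|>3s^2\big]\le 2^{3s^2+1}e^{-9s^2/2}<1 .$$
Fix $\sigma$ with $\|p_\sigma\|\le3s^2$. The polynomial $p_\sigma$ is nonzero because $\xi\mapsto u$ is invertible.

Let $g$ be a polynomial decomposition function for $p_\sigma$ of degree at most $N$. Let $S_{ij}(b,\xi)$ be the slope in Lemma 2 for the variable $a_{ij}$, evaluated at $a=0$. By Lemma 2, the hypotheses of Lemma 3 hold with $B=NW(g)/2$. Hence
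$$W(g)\ge\frac{\sqrt2\,s^{5/2}}{N^3}.\tag{6}$$
Dividing by $\operatorname{osc}p_\sigma\le6s^2$ gives
$$\kappa_N(p_\sigma)\ge\frac{\sqrt2\,(n/12)^{1/4}}{6N^3}\ge\frac{n^{1/4}}{8N^3}.\qquad∎$$

**Corollary 1.** *For this cubic, every polynomial decomposition function with $W(g)\le K\operatorname{osc}p$ has degree at least $n^{1/12}/(2K^{1/3})$.*

## 5 Lower Bounds for Polynomials of Higher Degree

The exponent is now raised toward $1$ by recursion. Each step uses copies of the previous polynomial to select one of $J$ new variables. By (4), the slope of $g$ in a new variable is small on average, yet it must be large when that variable is selected. So $g$ must react strongly to the values of the copies, and the previous step shows that this is expensive.

### 5.1 A selector with a hidden address

Fix an integer $m\ge1$ and put $q=4m$ and $h=m(m+1)/2$. Let $s\ge q^2$ be a power of two, and put
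$$R=s^{q-1},\qquad J=s^h .$$
The next lemma combines a case of Finner's inequality [13] with the standard construction of resilient functions from linear codes [14].

**Lemma 4.** *There are polynomials $Q_1,\dots,Q_J$ in $v=(v^1,\dots,v^q)\in(\mathbb R^R)^q$, each linear in every block $v^i$, and a random tuple $(\mathbf j,w^1,\dots,w^q)$ with $\mathbf j\in[J]$ and $w^i\in\{\pm1\}^R$, such that:*

1. *$\sum_j|Q_j(v)|\le1$ on $\mathcal X_{qR}$;*
2. *$Q_{\mathbf j}(w^1,\dots,w^q)=1$ always;*
3. *if $T\subseteq[q]$ and $|T|<3m$, then $\mathbf j$ is uniform and independent of $(w^i)_{i\in T}$.*

*Proof.* Consider labelings $\lambda=(\lambda_e)$ of the edges of the complete graph on $[q]$ by elements of the field $\mathbb F_s$. Let $\lambda(i)\in\mathbb F_s^{q-1}\cong[R]$ list the labels at vertex $i$. Choose distinct elements $\beta_e\in\mathbb F_s$, one for each edge, and define
$$j(\lambda)=\sum_e\lambda_e\,(1,\beta_e,\dots,\beta_e^{h-1})\in\mathbb F_s^h\cong[J].$$
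With a Hadamard matrix $H$ of order $R$, put $u^i=Hv^i/R$ and
$$Q_j(v)=\sum_{\lambda:\,j(\lambda)=j}\ \prod_{i=1}^q u^i_{\lambda(i)}.$$
For the random tuple, draw $\lambda$ uniformly, let $\mathbf j=j(\lambda)$, and let $w^i$ be row $\lambda(i)$ of $H$. The three properties are verified in turn.

1. In $\sum_\lambda\prod_i|u^i_{\lambda(i)}|$, each label occurs in exactly two factors. Sum over one label at a time, using the Cauchy–Schwarz inequality to replace those two factors by their Euclidean norms in that label. The final bound is $\prod_i|u^i|_2$, which is at most $1$ by (1).

2. At $v^i=w^i$, (1) gives $u^i=e_{\lambda(i)}$. Only the labeling $\lambda$ contributes, and it contributes $1$.

3. At least $m+1$ vertices lie outside $T$, so at least $h$ edges have no endpoint in $T$. Choose $h$ such edges and condition on all other labels. This fixes $(w^i)_{i\in T}$. Since a Vandermonde matrix is invertible, $\mathbf j$ is a bijective function of the $h$ free labels. ∎

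### 5.2 An inequality for nonnegative polynomials

Property 3 is exploited through the following lemma. Its point is that a monomial with even exponents in $3m$ distinct variables has degree at least $6m$, while $t_1\cdots t_q$ has degree only $4m$.

**Lemma 5.** *Let $0<\varepsilon\le\omega$, and let $\varphi$ be a polynomial of degree at most $N$ that is nonnegative on $\mathcal X_q$. Suppose that $\operatorname{osc}\varphi\le\omega$, and that $\varphi(t)\le\varepsilon$ at every $t\in\mathcal X_q$ with fewer than $3m$ nonzero coordinates. Then*
$$|\partial_1\cdots\partial_q\varphi(0)|\le7N^{2q}\varepsilon^{1/3}\omega^{2/3}.$$

*Proof.* For $A\subseteq[q]$, let $\varphi_A$ be the sum of the terms of $\varphi$ whose set of variables is exactly $A$. By inclusion–exclusion,
$$\varphi_A(t)=\sum_{T\subseteq A}(-1)^{|A\setminus T|}\varphi(t_T),$$
where $t_T$ is $t$ with the coordinates outside $T$ set to zero. Hence $\|\varphi_A\|\le2^{|A|}\varepsilon$ if $|A|<3m$. Also $\|\varphi_A\|\le2^{|A|}\omega$ if $A\neq\emptyset$, because the signs sum to zero. Write $\varphi=\varphi_{\rm lo}+\varphi_{\rm hi}$, where $\varphi_{\rm hi}=\sum_{|A|\ge3m}\varphi_A$. Then $\|\varphi_{\rm lo}\|\le3^q\varepsilon$ and $\|\varphi_{\rm hi}\|\le3^q\omega$.

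Let $\zeta\in\{\pm1\}^q$ be uniform. Only monomials with all exponents even survive in $\mathbb E\varphi_{\rm hi}(\tau\zeta)$, so this polynomial in $\tau$ has no terms of degree below $6m$. Put $\theta=(\varepsilon/\omega)^{1/(6m)}\le1$. For $|\tau|\le\theta/N$, Lemma 1(a) gives
$$|\mathbb E\varphi_{\rm hi}(\tau\zeta)|\le3^q\omega\sum_{l\ge6m}\frac{\theta^l}{l!}\le3^q\varepsilon .$$

Now let $\psi(\tau)=\mathbb E[\zeta_1\cdots\zeta_q\,\varphi(\tau\zeta)]$. Since $\varphi\ge0$,
$$|\psi(\tau)|\le\mathbb E\varphi(\tau\zeta)\le2\cdot3^q\varepsilon\qquad(|\tau|\le\theta/N).$$
The coefficient of $\tau^q$ in $\psi$ is $\partial_1\cdots\partial_q\varphi(0)$. By Lemma 1(a), rescaled to $[-\theta/N,\theta/N]$, its absolute value is at most
$$\frac{2\cdot3^q}{q!}\,N^{2q}\theta^{-q}\varepsilon .$$
Finally, $\theta^{-q}=(\omega/\varepsilon)^{2/3}$, and $2\cdot3^q/q!\le7$ for $q\ge4$. ∎

### 5.3 Composing lower bounds

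The induction carries a linear functional that detects $p$ but is small on the diagonal of every narrow admissible polynomial.

**Definition 3.** Let $p$ be a polynomial in $n$ variables of degree at most $N$, with $\|p\|\le1$. An *$(M,\eta)$-certificate for $p$ in degree $N$* is a linear functional $\Lambda$ on the polynomials of degree at most $N$ such that:

1. $\Lambda1=0$ and $\Lambda p=1$;
2. $|\Lambda f|\le M\|f\|$ for all $f$;
3. $|\Lambda g^\Delta|\le\eta W(g)$ for every polynomial $g$ of degree at most $N$ that is admissible on $\mathcal X_n$.

Necessarily $M\ge1$. Taking $g^\Delta=p$ and using $\operatorname{osc}p\le2$ shows that
$$\kappa_N(p)\ge1/(2\eta).\tag{7}$$
The way certificates are combined below is modeled on dual block composition in the theory of approximate degree [15].

**Lemma 6.** *Let $p$ be a polynomial in $n$ variables of degree at most $d$, with $\|p\|\le1$, and let $N\ge qd+1$. Define*
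$$P(z,x)=\sum_{j=1}^Jz_j\,Q_j\big(p(x^{(1)}),\dots,p(x^{(qR)})\big),\tag{8}$$
*where $x=(x^{(1)},\dots,x^{(qR)})$ consists of disjoint groups of $n$ variables. Then $\deg P\le qd+1$ and $\|P\|\le1$. If $p$ has an $(M,\eta)$-certificate in degree $N$ with $J\eta\ge1$, then $P$ has an $(M',\eta')$-certificate in degree $N$, where*
$$M'=M^qN^{q+1},\qquad J\eta'=28\,qR\,M^qN^{2q+1}(J\eta)^{2/3}.\tag{9}$$

*Proof.* The degree bound is immediate, and $\|P\|\le1$ follows from property 1 of Lemma 4.

Let $\Lambda$ be the certificate for $p$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure on $\mathcal X_n$ with total variation at most $M$ and total mass zero. This measure can be written as $\frac M2(\nu_1-\nu_{-1})$ with probability measures $\nu_{\pm1}$, after adding a common point mass to its positive and negative parts if necessary. For $\tau\in[-1,1]$, put $\nu_\tau=\frac{1+\tau}2\nu_1+\frac{1-\tau}2\nu_{-1}$. Then
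$$\int f\,d\nu_\tau=\int f\,d\nu_0+\frac{\tau}{M}\Lambda f\qquad(\deg f\le N).\tag{10}$$

For $v\in\mathcal X_{qR}$, let a tilde denote averaging over independent groups $x^{(a)}\sim\nu_{v_a}$. Thus $f(z,x)$ becomes $\tilde f(z,v)$. A monomial that involves $l$ groups becomes a polynomial of degree at most $l$ in $v$. Hence $\deg\tilde f\le\deg f$ and $\|\tilde f\|\le\|f\|$.

With the random tuple of Lemma 4, write $w(t)=(t_1w^1,\dots,t_qw^q)$ and define
$$\Lambda'f=M^q\,\frac{\partial^q}{\partial t_1\cdots\partial t_q}\ \mathbb E\Big[\frac{\partial\tilde f}{\partial z_{\mathbf j}}\big(0,w(t)\big)\Big]\bigg|_{t=0}.$$
The three properties in Definition 3 are now checked.

*Property 1.* Clearly $\Lambda'1=0$. Every monomial of $Q_j$ is a product of distinct variables. Independence and (10) therefore give
$$\tilde P(z,v)=\sum_jz_jQ_j(c\mathbf 1+v/M),\qquad c=\int p\,d\nu_0 .$$
Since $Q_j$ is linear in each block, $\Lambda'P=\mathbb E\,Q_{\mathbf j}(w^1,\dots,w^q)=1$.

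*Property 2.* Fix the random tuple, and apply Lemma 1(a) with $k=1$ in each of the variables $z_{\mathbf j},t_1,\dots,t_q$. This gives $|\Lambda'f|\le M^qN^{q+1}\|f\|$.

*Property 3.* Let $g\big((z,x),(z',x')\big)$ be admissible, of degree at most $N$ and width $W$. If $W=0$, then $g$ is constant, so assume $W>0$. Define
$$A_j(x)=\frac{\partial g}{\partial z_j}\big((0,x),(0,x)\big),\qquad B_j(x)=-\frac{\partial g}{\partial z'_j}\big((0,x),(0,x)\big).$$
These polynomials are nonnegative on the cube, and $\partial g^\Delta/\partial z_j=A_j-B_j$ at $z=0$. By (4), $\sum_j(A_j+B_j)\le NW$.

Let $\varphi(t)=\mathbb E\,\tilde A_{\mathbf j}(w(t))$. It has degree at most $N$ and is nonnegative on $\mathcal X_q$. If $t$ has fewer than $3m$ nonzero coordinates, then $\mathbf j$ is uniform and independent of $w(t)$, by Lemma 4. For such $t$,
$$\varphi(t)=\frac1J\,\mathbb E\sum_j\tilde A_j(w(t))\le\frac{NW}{J}=:\varepsilon .$$

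To bound the oscillation of $\varphi$, let $G(z,z',v)$ be the average of $g\big((z,x),(z',x)\big)$ over independent $x^{(a)}\sim\nu_{v_a}$. Fix $z,z'\in\mathcal X_J$, and fix every group except the $a$th at equal values in the two arguments of $g$. What remains is an admissible polynomial on $\mathcal X_n$, of degree at most $N$ and width at most $W$. Apply the certificate for $p$ and (10), and average over the other groups. This shows that
$$\Big|\frac{\partial G}{\partial v_a}\Big|\le\frac{\eta W}M\le\eta W$$
for all $z,z',v$ in their cubes. Since $\tilde A_j(v)=\frac{\partial G}{\partial z_j}(0,0,v)$, Lemma 1(a) in the variable $z_j$ gives $|\partial\tilde A_j/\partial v_a|\le N\eta W$. There are $qR$ variables $v_a$, so
$$\operatorname{osc}\varphi\le\max_j\operatorname{osc}\tilde A_j\le2qRN\eta W=:\omega .$$

The assumption $J\eta\ge1$ ensures that $\omega\ge\varepsilon$. Lemma 5 gives
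$$|\partial_1\cdots\partial_q\varphi(0)|\le14\,qR\,N^{2q+1}J^{-1/3}\eta^{2/3}W .$$
The same argument applies to $B_j$, with $z'_j$ in place of $z_j$. Adding the two bounds and multiplying by $M^q$ yields $|\Lambda'g^\Delta|\le\eta'W$. ∎

**Theorem 2.** *For every $\delta\in(0,1)$, there are constants $d$ and $C$ with the following property. For every $n\geq 1$, there is an explicit nonconstant polynomial $p$ in $n$ variables, of degree at most $d$, such that*
$$\kappa_N(p)\ge\frac{n^{1-\delta}}{CN^C}\qquad\text{for all }N\ge1 .$$

*Proof.* Choose $r$ with $(2/3)^r\le\delta/2$, and then an integer $m\ge16(r+3)/\delta$. Put $\rho=(q-1)/h\le8/m$. Then $R=J^\rho$ and $(r+3)\rho\le\delta/2$. Below, $C$ denotes constants that depend only on $r$ and $m$, and not on $s$, $n$ or $N$.

Start from $p_0(x)=x$ in one variable, and obtain $p_{l+1}$ from $p_l$ by (8). These polynomials do not depend on $N$. The degree of $p_r$ is at most $d:=2q^r$. Its number of variables is at most
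$$J\sum_{l=0}^r(qR)^l\le2q^rJ^{1+r\rho}.\tag{11}$$

Since $\kappa_N$ is nonincreasing in $N$, it suffices to treat $N\ge d$, at the cost of enlarging $C$. The functional $\Lambda f=\frac12(f(1)-f(-1))$ is a $(1,1)$-certificate for $p_0$. The condition $J\eta\ge1$ is preserved by (9), so Lemma 6 can be applied $r$ times. By induction on $l\le r$, the polynomial $p_l$ has an $(M_l,\eta_l)$-certificate with
$$M_l\le N^C,\qquad J\eta_l\le CN^CR^3J^{(2/3)^l}.$$
The power of $R$ stays at $3$ because $R\cdot(R^3)^{2/3}=R^3$. By (7),
$$\kappa_N(p_r)\ge\frac{J^{1-\delta/2-3\rho}}{CN^C}.$$

For large $n$, let $s\ge q^2$ be the largest power of two for which the right side of (11) is at most $n$. Then $J\ge n^{1/(1+r\rho)}/C$. The claim follows because
$$\frac{1-\delta/2-3\rho}{1+r\rho}\ge1-\frac\delta2-(r+3)\rho\ge1-\delta .$$
For the finitely many remaining $n$, take $p(x)=x_1$ and enlarge $C$. ∎

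## 6 An Upper Bound for Every Fixed Degree

The next theorem shows that no single degree $d$ works for all $\delta$ in Theorem 2.

**Theorem 3.** *Let $p$ be a nonconstant polynomial in $n$ variables of degree at most $d$. Then*
$$\kappa_{2d-1}(p)\le4d(2d^2)^d\,n^{1-2^{-d}}.$$
*Moreover, $p$ has a polynomial decomposition function $g$ on all of $\mathbb R^n$, of degree at most $d2^{d+2}+1$, with $W(g)\le C_d\,n^{1-2^{-d-1}}\operatorname{osc}p$. The constant $C_d$ depends only on $d$.*

*Proof.* Assume $p(0)=0$, so that $\|p\|\le\operatorname{osc}p$, and scale $p$ so that $\operatorname{osc}p=(2d^2)^{-d}$.

*Derivative bounds.* For $x,\zeta\in\mathcal X_n$, write $\zeta=\frac12\big((\zeta-x)-(-\zeta-x)\big)$. Lemma 1(b) on the segments from $x$ to $\pm\zeta$ shows that the directional derivative satisfies $\|\partial_\zeta p\|\le2d^2\|p\|$. Iterating gives $\|\partial_{\zeta^1}\cdots\partial_{\zeta^k}p\|\le1$ for $1\le k\le d$. Squaring and averaging over independent uniform sign vectors $\zeta^1,\dots,\zeta^k$ yields $|\nabla^kp|_2\le1$ on $\mathcal X_n$, where $\nabla^kp$ is the array of all $k$th partial derivatives.

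Put $F_{i,k}=|\nabla^k\partial_ip|_2$. Each $F_{i,k}^2$ is a polynomial of degree at most $2d-2$, and $F_{i,d}=0$. On $\mathcal X_n$, the bound just proved and the Cauchy–Schwarz inequality give
$$\sum_jF_{j,k}^2\le1,\qquad\sum_j\big|\partial_i(F_{j,k}^2)\big|\le2F_{i,k+1}\qquad(0\le k<d).\tag{12}$$

*Construction on the cube.* Let $\varepsilon=n^{-2^{-d}}$ and $c_k=\varepsilon^{1-2^{k+1}}$, so that $c_{-1}=1$ and $\varepsilon c_k=c_{k-1}^2$. Define
$$T_i=\sum_{k=0}^{d-1}\big(\varepsilon+c_kF_{i,k}^2\big).$$
By the arithmetic–geometric mean inequality and (12),
$$T_i\ge2\sum_{k=0}^{d-1}c_{k-1}F_{i,k}\ge|\partial_ip|+\sum_j|\partial_iT_j|\qquad\text{on }\mathcal X_n.\tag{13}$$
With $u=(x+y)/2$ and $v=(x-y)/2$, set
$$g(x,y)=p(u)+\sum_jv_jT_j(u).$$
Then $g^\Delta=p$ and $\deg g\le2d-1$. The derivatives $2\,\partial g/\partial x_i$ and $2\,\partial g/\partial y_i$ equal $\partial_ip+\sum_jv_j\partial_iT_j\pm T_i$, respectively. So (13) shows that $g$ is admissible on $\mathcal X_n$. Finally,
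$$W(g)=2\sum_jT_j(0)\le2d(n\varepsilon+c_{d-1})=4d\,n^{1-2^{-d}},$$
which proves the first claim.

*Extension to $\mathbb R^n$.* Let $L=d2^{d+1}$ and $\rho=4n^{1/L}$. By Lemma 1(a) along lines through the origin, $|p|\le e^d\rho^d\|p\|$ on $\rho\mathcal X_n$. Apply the construction above to $p(\rho x)$ and rescale. This gives a decomposition function $g_0$ for $p$ on $\rho\mathcal X_n$, of degree less than $2d$. Since $g_0(0,0)=0$, it satisfies $|g_0|\le V$ on $\rho\mathcal X_{2n}$, where
$$V=O_d\big(\rho^dn^{1-2^{-d}}\big)=O_d\big(n^{1-2^{-d-1}}\big).$$
Write $z=(x,-y)\in\mathbb R^{2n}$. By Lemma 1(b) and then Lemma 1(a), every first partial derivative of $g_0$ is at most $DV(|z|_\infty/\rho)^{2d}$ in absolute value when $|z|_\infty\ge\rho$, where $D=4d^2e^{2d}$.

Now let
$$E(z)=\sum_{i,j=1}^{2n}(z_i+z_j)^{2L+1}.$$
This polynomial is odd and symmetric. It vanishes when $x=y$, because $-z$ is then a permutation of $z$. If $|z_j|=|z|_\infty$, then for every $i$ one of $|2z_i|$ and $|z_i+z_j|$ is at least $|z|_\infty/2$. Hence $\partial_iE(z)\ge(|z|_\infty/2)^{2L}$. It follows that
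$$g=g_0+DV(2/\rho)^{2L}E(x,-y)$$
has partial derivatives of the required signs both for $|z|_\infty\le\rho$ and for $|z|_\infty\ge\rho$. It is therefore a decomposition function for $p$ on $\mathbb R^n$, of degree $2L+1$. Its width satisfies
$$W(g)\le2V+16DVn^2(4/\rho)^{2L}=(2+16D)V.\qquad∎$$

## 7 Examples

### 7.1 Example 1: An explicit cubic

The signs in Theorem 1 are random, but (6) holds for every choice of signs. Identify $[s]$ with $\mathbb F_s$, let $\chi(x)=(-1)^{\operatorname{Tr}x}$ with the trace taken over $\mathbb F_2$, and set $\sigma_{ijk}=\chi(ijk)$. For $Y_{jk}=\sum_i\chi(ijk)a_{ij}b_{ik}$,
$$|Y|_2^2=\sum_{i,i'}\sum_{j,k}\chi\big((i+i')jk\big)(a_{ij}a_{i'j})(b_{ik}b_{i'k})\le s^3+s^2\cdot s^{3/2}\le2s^{7/2}.$$
Here it was used that $\big(\chi(cjk)\big)_{j,k}$ is a Hadamard matrix for $c\ne0$. Thus $|p_\sigma|\le|Y|_2|u|_2\le\sqrt2s^{9/4}$ on the cube. By (6),
$$\kappa_N(p_\sigma)\ge\frac{s^{1/4}}{2N^3},$$
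which is of order $n^{1/8}/N^3$ for $n=3s^2$.

### 7.2 Example 2: Reachable set computation

Let $n=3s^2$ and choose $\sigma$ with $\|p_\sigma\|\le3s^2$. Consider the system
$$x[k+1]=f(x[k]),\qquad f(x)=\frac{p_\sigma(x)}{6s^2}\,\mathbf 1,\qquad x[0]\in\mathcal X_n .$$
By homogeneity, $|f(x)|_\infty\le\frac12|x|_\infty^3$. The reachable sets therefore shrink to the origin, and so do the boxes propagated by the tight decomposition function.

Now let each $g_i$ be a polynomial decomposition function for $f_i$ on $\mathbb R^n$, of degree at most $N$, where $13N^4\le\sqrt s$. Lemma 3 and the last two bounds of Lemma 2, applied to $6s^2g_i$, give
$$g_i(\mathbf 1,-\mathbf 1)\ge\frac{\sqrt s}{6\sqrt2N^4}-\frac12\ge1,\qquad g_i(-\mathbf 1,\mathbf 1)\le-1 .$$
The over-approximation is propagated by
$$\overline x[k+1]=g(\overline x[k],\underline x[k]),\qquad\underline x[k+1]=g(\underline x[k],\overline x[k]),$$
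starting from $\overline x[0]=\mathbf 1$ and $\underline x[0]=-\mathbf 1$. By monotonicity and induction, $[\underline x[k],\overline x[k]]$ contains the entire initial cube for every $k$.

## 8 Conclusions

Polynomial decomposition functions always exist, but those of degree $n^{o(1)}$ must overestimate the range of some cubics by a power of $n$. For each fixed degree $d$, the worst-case exponent is below $1$ once decomposition functions of degree $2d-1$ are allowed. As $d$ grows, this exponent tends to $1$, which is the exponent already guaranteed by Jacobian bounds.

The exact exponent for a given $d\ge3$ is not determined here. For cubics and $5\le N\le n^{o(1)}$, Theorems 1 and 3 place it between $1/4$ and $7/8$. The powers of $N$ have not been optimized. The lower bounds also do not cover piecewise polynomial or rational decomposition functions, subdivision of the box, or changes of coordinates.
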